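\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Sharp Index Ranges for Concavity of Tsallis Entropy along L\'evy Flows and a Third-Order Inequality along Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun proved that the Tsallis entropy $S_q$ is concave along the heat flow on $\R^d$ for $1\le q\le3$. We show that the noise need not be Gaussian. In every dimension, for initial densities whose entropy is defined and is not $-\infty$, concavity holds along all symmetric L\'evy flows if and only if $1\le q\le3$, and along all L\'evy flows if and only if $1\le q\le2$. The same ranges hold for conjugation-invariant noise on a group that acts by measure-preserving maps or unitarily on quantum states. In particular, quantum Tsallis entropy is concave along the quantum heat flow for $1\le q\le3$. The main tool is an exact four-point identity that replaces integration by parts. For the classical heat flow we also go one order further: the third time derivative of $S_q$ is nonnegative for $4/3\le q\le2$, on $\R^d$ for every $d$ and on closed manifolds of nonnegative Ricci curvature. On $\R^d$ this fails for every $q>2$.
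\end{abstract}

\section{Introduction}

Entropy increases when independent Gaussian noise is added to a random vector, and it does so at a decreasing rate. For Shannon entropy this is contained in Costa's theorem \cite{Costa}. For Tsallis entropy on the line, concavity in time for $0<q\le3$ is due to Hung \cite{Hung}; see also \cite{WYG}. Sun \cite{Sun} proved concavity on $\R^d$ for $1\le q\le3$ and showed that the endpoint $3$ is sharp. Wu and Yu \cite{WY} extended that range to weighted manifolds of nonnegative Bakry--\'Emery curvature, under regularity assumptions. On closed manifolds of positive Ricci curvature, Cai and Wang \cite{CW} treated a range of indices $q\le2$ that reaches below $1$.

These proofs use the chain rule for a diffusion operator. They do not apply to noise with jumps, to random walks, or to quantum states. Our main result is that the whole range $1\le q\le3$ survives in these settings. On $\R^d$, the only property required of the L\'evy noise is symmetry. This assumption cannot be dropped, since Poisson noise violates concavity for each $q\in(2,3]$. Our second result determines the sign of the third derivative along the heat flow, in all dimensions, for $4/3\le q\le2$.

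\paragraph{Joint convexity and the present method.}
For $1\le q\le2$, entropy production is a convex functional of the state. This underlies known results on jump processes \cite{Chafai,CDP,JY,Conforti}, and its matrix form is due to Lieb \cite{Lieb} and Chen and Tropp \cite{CT}. In that range we follow this standard argument. It is not available for $q>2$.

For $q>2$ we consider the four states produced by two independent jumps. Averaging over the corners of such a square is familiar from discrete Bochner identities \cite{CDP}. The new step is to fill the square by bilinear interpolation. A suitable combination of corner terms then becomes an integral of the second and fourth derivatives of the entropy functional, and both have the right sign for $2\le q\le3$. The combination was suggested by Sun's sum-of-squares identity at $q=3$. The exponent $3$ also occurs in the work of Langer and Maz'ya \cite{LM} on fourth-order operators acting on nonnegative functions.

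\paragraph{Related results on higher derivatives and quantum states.}
For Shannon entropy, the third derivative along the heat flow is nonnegative on the line \cite{CG} and for $d\le4$ \cite{GYG}, while the fifth can have the wrong sign \cite{GS}. For Tsallis entropy on the line, the third derivative is nonnegative for $\beta_0\le q\le2$, where $\beta_0\approx0.389$ \cite{Hung,WYG}. At $q=2$ all derivatives alternate in sign \cite{WYG,WY}. We know of no earlier third-order result with $d\ge2$ and $q\notin\{1,2\}$. Finite-order questions of this kind are raised in the conclusion of \cite{Sun}. For the quantum heat flow, concavity at $q=1$ follows from the concavity of entropy power proved in \cite{HKV,DPR}.

\paragraph{Notation.}
We write $D^k\Psi(x)[h_1,\dots,h_k]$ for Fr\'echet derivatives, $|\cdot|$ for the length of a vector or tensor, and $\|\cdot\|_p$ for Lebesgue and Schatten norms. Positive constants $c,C$ may change from line to line.

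\paragraph{Organization.}
Section \ref{sec:setup} states the results. Section \ref{sec:reg} deals with regularization and integration by parts. Sections \ref{sec:second} and \ref{sec:third} treat the second and third derivatives. Section \ref{sec:end} lists open questions.

\section{Problem Set Up and Main Results}\label{sec:setup}

We treat two settings together. In the \emph{classical} setting, $\mathcal L^1=L^1(\Omega,m)$ for a $\sigma$-finite measure $m$, and $\tr x=\int x\,dm$. In the \emph{quantum} setting, $\mathcal L^1$ is the trace class of a separable Hilbert space, and $\tr$ is the trace. A \emph{state} is an element $\rho\ge0$ with $\tr\rho=1$.

\begin{definition}
The Tsallis entropy of index $q>0$ is
\[
S_q(\rho)=\frac{1-\tr\rho^q}{q-1}\quad(q\ne1),\qquad S_1(\rho)=-\tr(\rho\log\rho).
\]
A state is \emph{admissible} if $\tr\rho^q<\infty$ when $q>1$, and if $\tr(\rho\log^+\rho)<\infty$ when $q=1$. There is no condition when $q<1$.
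\end{definition}

Bounded densities and all quantum states are admissible. For $q\le1$ the entropy may be $+\infty$, and concavity is understood for functions with values in $(-\infty,+\infty]$. All our counterexamples have finite entropy.

\paragraph{Concavity along L\'evy Flows}
A \emph{L\'evy flow} on $\R^d$ is $\phi_t=\phi_0*\mu_t$, where $\mu_t$ is the law at time $t$ of a L\'evy process started at $0$. It is \emph{symmetric} if each $\mu_t$ is invariant under $y\mapsto-y$.

\begin{theorem}\label{thm:levy}
Let $d\ge1$ and $q>0$.
\begin{itemize}
\item[(a)] The map $t\mapsto S_q(\phi_t)$ is concave on $[0,\infty)$ for every symmetric L\'evy flow on $\R^d$ and every admissible $\phi_0$ if and only if $1\le q\le3$.
\item[(b)] It is concave for every L\'evy flow on $\R^d$ and every admissible $\phi_0$ if and only if $1\le q\le2$.
\end{itemize}
\end{theorem}

The heat flow is symmetric and is bounded at positive times. Part (a) therefore contains the concavity theorem of \cite{Sun} for $q\ge1$. It also shows that the range $q<1$, known for the heat flow on the line, does not extend to all symmetric noises.

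\paragraph{Groups and Quantum States}
Let $G$ be a second countable locally compact group with identity $e$. In the classical setting, let $T_gx=x\circ g^{-1}$ for a measure-preserving action of $G$ on $\Omega$. In the quantum setting, let $T_gx=U_gxU_g^*$ for a projective unitary representation $U$. We assume that $g\mapsto T_gx$ is continuous in $\mathcal L^1$ for each $x$.

Let $(\mu_t)_{t\ge0}$ be probability measures on $G$ such that $\mu_s*\mu_t=\mu_{s+t}$ and $\mu_t\to\mu_0=\delta_e$ weakly as $t\to0$. Put
\begin{equation}\label{eq:flow}
\phi_t=P_t\phi_0:=\int_GT_g\phi_0\,\mu_t(dg).
\end{equation}
A measure on $G$ is \emph{central} if it is invariant under conjugations, and \emph{symmetric} if it is invariant under $g\mapsto g^{-1}$.

\begin{theorem}\label{thm:group}
In either setting, let $\phi_0$ be admissible and let every $\mu_t$ be central. Then $t\mapsto S_q(\phi_t)$ is concave on $[0,\infty)$ for $1\le q\le2$. If every $\mu_t$ is also symmetric, it is concave for $1\le q\le3$.
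\end{theorem}

Both ranges are optimal in the quantum setting as well; see Remark \ref{rem:quantum}.

\begin{example}
Centrality is automatic when $G$ is abelian. The range $1\le q\le3$ thus applies to continuous-time symmetric random walks on $\mathbb Z^d$ and on the discrete cube. It applies to the quantum heat flow, where $G=\R^{2n}$, the $U_g$ are the Weyl operators and $\mu_t$ is a centered Gaussian. It also applies to correlated Pauli noise on $n$ qubits, where $G=\mathbb Z_2^{2n}$. A nonabelian example is the continuous-time random transposition shuffle.
\end{example}

\paragraph{The Third Derivative along Heat Flow}
Let $p_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$.

\begin{theorem}\label{thm:third}
Let $\phi_t=\phi_0*p_t$ for a probability measure $\phi_0$ on $\R^d$, or let $\phi_t$ be a positive solution of $\partial_t\phi=\Delta\phi$ of unit mass on a closed Riemannian manifold with $\mathrm{Ric}\ge0$. If $4/3\le q\le2$, then
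\begin{equation}\label{eq:third}
\frac{d^3}{dt^3}S_q(\phi_t)\ge0\qquad\text{for all }t>0.
\end{equation}
For every $d\ge1$ and every $q>2$, \eqref{eq:third} fails for some heat flow on $\R^d$.
\end{theorem}

We do not claim that $4/3$ is optimal. The generalized de Bruijn identity \cite{Sun} states that $\frac{d}{dt}S_q(\phi_t)=I_q(\phi_t)$, where $I_q(\phi)=\frac4q\int|\nabla\phi^{q/2}|^2$. Theorem \ref{thm:third} can therefore be read as follows.

\begin{corollary}
For $4/3\le q\le2$ and every $d$, the $q$-Fisher information $I_q(\phi_t)$ is convex in $t>0$ along the heat flow on $\R^d$.
\end{corollary}

\section{Regularization and Verification of Integration by Parts}\label{sec:reg}

We first reduce Theorem \ref{thm:group} to a smooth functional and a bounded generator. Let $\mathcal A$ be the Banach algebra of bounded elements of $\mathcal L^1$, with norm $\|\cdot\|_1+\|\cdot\|_\infty$. Let $\mathcal A_+$ be its positive cone, and put $\mathcal C_M=\{x\in\mathcal A:0\le x\le M\}$. For $q\ge1$ and $\varepsilon>0$, define
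\[
\psi(u)=\begin{cases}\dfrac{(u+\varepsilon)^q-\varepsilon^q}{q-1},&q>1,\\[2mm]
(u+\varepsilon)\log(u+\varepsilon)-\varepsilon\log\varepsilon,&q=1,\end{cases}
\qquad\Psi(x)=\tr\psi(x).
\]
In both cases $\psi''(u)=q(u+\varepsilon)^{q-2}$. The function $\psi$ vanishes at $0$ and is holomorphic off $(-\infty,-\varepsilon]$. By holomorphic functional calculus, $\Psi$ is smooth on a neighborhood of $\mathcal A_+$, and
\begin{equation}\label{eq:D1}
D\Psi(x)[h]=\tr(\psi'(x)h).
\end{equation}
In particular, $\Psi$ is Lipschitz for $\|\cdot\|_1$ on $\mathcal C_M$. Since $\Psi\circ T_g=\Psi$, every derivative of $\Psi$ is unchanged when $T_g$ is applied to the base point and to all directions.

For a probability measure $\nu$ on $G$, put
\[
L=\int_GT_g\,\nu(dg)-\mathrm{Id}.
\]
This operator is bounded on $\mathcal L^1$ and on $\mathcal A$. The operator $e^{tL}$ is an average of the $T_g$, so it preserves $\mathcal C_M$.

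\begin{lemma}\label{lem:reduce}
Let $q\ge1$. Suppose that $t\mapsto\Psi(e^{tL}\rho)$ is convex for all $\varepsilon>0$, all $\rho\in\mathcal A_+$, and all $\nu=\mu_h$ with $h>0$. Then $S_q$ is concave along \eqref{eq:flow} for every admissible $\phi_0$.
\end{lemma}

\begin{proof}
The $P_t$ form a strongly continuous contraction semigroup on $\mathcal L^1$. For such a semigroup, Hille's exponential formula \cite[Section 1.8]{Pazy} gives $\exp\bigl(\frac th(P_h-\mathrm{Id})\bigr)\rho\to P_t\rho$ in norm as $h\to0$. If $\rho\in\mathcal C_M$, all these elements lie in $\mathcal C_M$. Hence $\Psi(P_t\rho)$ is a pointwise limit of convex functions of $t$, and is convex.

An unbounded $\phi_0$ occurs only in the classical setting. There $P_t\min(\phi_0,n)\uparrow\phi_t$. Let $\chi(u)=u^q$ if $q>1$, and $\chi(u)=u\log^+u$ if $q=1$. Then $|\psi(u)|\le C_\varepsilon(u+\chi(u))$, and $\int\chi(\phi_t)\le\int\chi(\phi_0)<\infty$ by Jensen's inequality. By dominated convergence, $\Psi(\phi_t)$ is convex.

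Finally, as $\varepsilon\downarrow0$, $\psi(u)$ decreases to $u^q/(q-1)$ or to $u\log u$. Monotone convergence, applied to the eigenvalues in the quantum setting, completes the proof.
\end{proof}

We turn to the heat flow on $\R^d$. A \emph{monomial} is an expression $\phi^{q-n}\prod_{i=1}^n\partial^{\alpha_i}\phi$. Our counterexamples will use the initial data
\begin{equation}\label{eq:test}
f_\eta(x)=\ell^{\gamma}e^{-|x|^2},\qquad\ell=(x_1^2+\eta^2)^{1/2},\qquad\gamma>0,\quad0<\eta\le1,
\end{equation}
which are modeled on those of \cite{Sun}. For $q\ne1$, multiplying the initial datum by a positive constant does not change the signs of the derivatives of $S_q$, so we do not normalize it. The H\"older argument below is also taken from \cite{Sun}.

\begin{lemma}\label{lem:dom}
Let $q>1$ and $0<t_0<t_1$. Every monomial in $\phi_t=\phi_0*p_t$ has an integrable majorant that is independent of $t\in[t_0,t_1]$. If $\phi_0=f_\eta$, one may take $t_0=0$.
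\end{lemma}

\begin{proof}
Write $\partial^\alpha p_t=H_{\alpha,t}\,p_t$ with $H_{\alpha,t}$ a polynomial. For $0<\delta<1$, H\"older's inequality gives
\[
|\partial^\alpha\phi_t|\le\phi_t^{1-\delta}\bigl(\phi_0*(|H_{\alpha,t}|^{1/\delta}p_t)\bigr)^\delta\le C\phi_t^{1-\delta}.
\]
Choose $n\delta\le q-1$. Since $\phi_t$ is bounded, the monomial is at most $C\phi_t\le C(t_1/t_0)^{d/2}\phi_{t_1}$ in absolute value. If $\phi_0=f_\eta$, put the derivatives on $f_\eta$ and use $|\partial^\alpha f_\eta|\le C(1+|x|)^{|\alpha|}f_\eta$. The same argument gives the bound $C\phi_t\le Ce^{-c|x|^2}$ on $[0,t_1]$.
\end{proof}

Let $w(u)=qu^{q-2}$. Below, $w$ and its derivatives are evaluated at $\phi$. Set
\[
a=\Delta\phi,\quad b=|\nabla\phi|^2,\qquad V=\nabla a,\quad X=\tfrac12\nabla b,\quad Y=a\nabla\phi,\quad Z=b\nabla\phi.
\]

\begin{proposition}\label{prop:J}
Let $q>1$, and let $\phi_t$ be a heat flow on $\R^d$ or on a closed manifold. For $k=2,3$ and $t>0$, we have $(-1)^{k-1}\frac{d^k}{dt^k}S_q(\phi_t)=\int J_k(\phi_t)$, where
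\begin{align}
J_2&=2wa^2+w'ab,\label{eq:J2}\\
J_3&=4w|V|^2+(2w'X+6w'Y+w''Z)\cdot V+w''|Y|^2.\label{eq:J3}
\end{align}
If $\phi_0=f_\eta$, these integrals are continuous at $t=0$.
\end{proposition}

\begin{proof}
On $\R^d$, Lemma \ref{lem:dom} justifies differentiation under the integral and gives the continuity at $t=0$. It also shows that a vector field built from monomials is integrable together with its divergence. Such a divergence integrates to zero, as one sees with cutoffs whose gradients tend uniformly to zero. On a closed manifold there is nothing to check.

Put $W=\frac q{q-1}\phi^{q-1}$, so that $\Delta W=wa+w'b$. Then
\begin{align*}
-\frac{d^2}{dt^2}S_q&=\int(wa^2+W\Delta a)=\int J_2,\\
-\frac{d^3}{dt^3}S_q&=\int(w'a^3+3wa\Delta a+W\Delta^2a)=\int\bigl(w'a^2\Delta\phi+(4wa+w'b)\Delta a\bigr).
\end{align*}
The last integral equals $-\int\bigl(\nabla(w'a^2)\cdot\nabla\phi+\nabla(4wa+w'b)\cdot V\bigr)=-\int J_3$.
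\end{proof}

\section{Estimation of the Second-Order Time Derivative along L\'evy Flows}\label{sec:second}

We begin with the signs of the derivatives of $\Psi$.

\begin{lemma}\label{lem:sign}
Let $x\in\mathcal A_+$, and let $h,k\in\mathcal A$ be self-adjoint.
\begin{itemize}
\item[(i)] If $1\le q\le2$, then $(x,h)\mapsto D^2\Psi(x)[h,h]$ is jointly convex.
\item[(ii)] If $2\le q\le3$, then $D^2\Psi(x)[h,h]\ge0$ and $D^4\Psi(x)[h,h,k,k]\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first the classical setting. For $1\le q\le2$ and $u>0$, the Hessian of $(u,h)\mapsto u^{q-2}h^2$ has nonnegative diagonal and determinant $2(q-1)(2-q)u^{2q-6}h^2\ge0$. This gives (i). Part (ii) holds because $\psi''>0$ and $\psi''''(u)=q(q-2)(q-3)(u+\varepsilon)^{q-4}\le0$.

Now consider the quantum setting. For $q=2$ and $q=3$, the Hessian is $2\tr h^2$ and $3\tr((x+\varepsilon)h^2)$ respectively, and $D^4\Psi=0$. These cases are immediate.

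For (i) we use Lieb's theorem \cite[Theorem 3]{Lieb}: the function
\[
Q(A,h)=\int_0^\infty\tr\bigl(h(A+\lambda)^{-1}h(A+\lambda)^{-1}\bigr)\,d\lambda
\]
is jointly convex in a positive definite matrix $A$ and a Hermitian matrix $h$. Finite-rank compressions converge in trace norm, so $Q(x+u,h)$ is jointly convex in $(x,h)$ for each $u>0$. For $q=1$, \eqref{eq:D1} gives $D^2\Psi(x)[h,h]=Q(x+\varepsilon,h)$. For $1<q<2$, the formula $u^{q-1}=c\int_0^\infty\log(1+u/\lambda)\lambda^{q-2}d\lambda$ gives
\[
D^2\Psi(x)[h,h]=c\int_0^\infty Q(x+\varepsilon+\lambda,h)\,\lambda^{q-2}\,d\lambda.
\]
This proves (i).

For $2<q<3$, insert into \eqref{eq:D1} the formula
\[
u^{q-1}=c\int_0^\infty\Bigl(u-\lambda+\frac{\lambda^2}{u+\lambda}\Bigr)\lambda^{q-3}\,d\lambda.
\]
Put $R=(x+\varepsilon+\lambda)^{-1}$, $H=R^{1/2}hR^{1/2}$ and $K=R^{1/2}kR^{1/2}$. The derivative of $R$ in the direction $h$ is $-RhR$. Differentiating once and three times, we obtain
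\begin{align*}
D^2\Psi(x)[h,h]&=c\int_0^\infty\bigl(\tr h^2-\lambda^2\tr H^2\bigr)\lambda^{q-3}\,d\lambda,\\
D^4\Psi(x)[h,h,k,k]&=-c\int_0^\infty\bigl(4\tr(H^2K^2)+2\tr(HKHK)\bigr)\lambda^{q-1}\,d\lambda.
\end{align*}
The differentiated integrands are $O(\lambda^{q-3})$ at $0$ and $O(\lambda^{q-4})$ at infinity, locally uniformly in $x$, which justifies the computation. The first bracket is nonnegative because $0\le\lambda R\le1$. The second equals $2\|HK\|_2^2+\|HK+KH\|_2^2$.
\end{proof}

Next, attach elements $x_{00},x_{10},x_{01},x_{11}\in\mathcal A_+$ to the corners of the unit square. For a corner $v$ with neighbors $v',v''$ and opposite corner $\bar v$, define
\[
A_v=D^2\Psi(x_v)[x_{v'}-x_v,\;x_{v''}-x_v],\qquad
B_v=D\Psi(x_v)[x_v+x_{\bar v}-x_{v'}-x_{v''}].
\]
For $(r,s)\in[0,1]^2$, let
\[
x(r,s)=(1-r)(1-s)x_{00}+r(1-s)x_{10}+(1-r)s\,x_{01}+rs\,x_{11}\in\mathcal A_+.
\]
Its partial derivatives satisfy $x_{rr}=x_{ss}=0$ and $x_{rs}=\sigma:=x_{00}+x_{11}-x_{10}-x_{01}$.

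\begin{proposition}[Four-point identity]\label{prop:four}
We have
\begin{equation}\label{eq:four}
\sum_v(3B_v-A_v)=\int_0^1\!\!\int_0^1\Bigl(2D^2\Psi(x)[\sigma,\sigma]-D^4\Psi(x)[x_r,x_r,x_s,x_s]\Bigr)\,dr\,ds.
\end{equation}
In particular, the sum is nonnegative for $2\le q\le3$.
\end{proposition}

\begin{proof}
At the corner $v=(i,j)$,
\[
A_v=(-1)^{i+j}D^2\Psi(x)[x_r,x_s],\qquad B_v=(-1)^{i+j}D\Psi(x)[\sigma].
\]
For a smooth function on the square, the alternating sum of its corner values is the integral of its mixed derivative. Here
\begin{align*}
\partial_r\partial_s\bigl(D\Psi(x)[\sigma]\bigr)&=D^3\Psi(x)[x_r,x_s,\sigma]+D^2\Psi(x)[\sigma,\sigma],\\
\partial_r\partial_s\bigl(D^2\Psi(x)[x_r,x_s]\bigr)&=D^4\Psi(x)[x_r,x_r,x_s,x_s]+3D^3\Psi(x)[x_r,x_s,\sigma]+D^2\Psi(x)[\sigma,\sigma].
\end{align*}
Subtracting the second line from three times the first cancels $D^3\Psi$ and gives \eqref{eq:four}. The sign follows from Lemma \ref{lem:sign}(ii).
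\end{proof}

The necessity statements require counterexamples. The next lemma provides those for the heat flow, at both orders. Part (i) is the sharpness statement of \cite{Sun}.

\begin{lemma}\label{lem:test}
Let $d\ge1$, and let $f_\eta$ be given by \eqref{eq:test}. Then $\int J_k(f_\eta)\to-\infty$ as $\eta\to0$ in each of the following cases:
\begin{itemize}
\item[(i)] $k=2$, $q>3$ and $\gamma=3/q$;
\item[(ii)] $k=3$, $5/2\le q<5$ and $\gamma=5/q$;
\item[(iii)] $k=3$, $2<q<5/2$ and $\gamma=2$.
\end{itemize}
\end{lemma}

\begin{proof}
Each monomial of $J_k$ contains $2k$ derivatives. The terms in which some derivative falls on $e^{-|x|^2}$ are bounded by $C\ell^{\gamma q-2k+1}e^{-|x|^2}$, with $C$ independent of $\eta$. In all three cases the exponent of $\ell$ lies in $(-1,0]$. Hence
\begin{equation}\label{eq:main}
\int J_k(f_\eta)=\int J_k(\ell^\gamma)\,e^{-q|x|^2}dx+O(1).
\end{equation}

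In cases (i) and (ii) we have $\gamma q=2k-1$. Then $J_k(\ell^\gamma)=\eta^{-1}j(x_1/\eta)$, where $j$ is smooth and $j(y)=c_k/|y|+O(|y|^{-3})$ at infinity. Here $c_k$ is the value of $J_k(x_1^\gamma)$ at $x_1=1$. So \eqref{eq:main} equals $Cc_k\log(1/\eta)+O(1)$. From \eqref{eq:J2} and \eqref{eq:J3},
\begin{align*}
c_2&=q\gamma^2(\gamma-1)\bigl[2(\gamma-1)+3-2\gamma\bigr]=q\gamma^2(\gamma-1),\\
c_3&=q\gamma^2(\gamma-1)\bigl[4(\gamma-1)(\gamma-2)^2+8(5-2\gamma)(\gamma-1)(\gamma-2)+(5-2\gamma)(5-3\gamma)(2\gamma-3)\bigr]\\
&=q\gamma^2(\gamma-1)(5\gamma-11).
\end{align*}
Both are negative, since $\gamma<1$ in case (i) and $1<\gamma\le2$ in case (ii).

In case (iii), the function $\ell^2$ has $V=0$. Thus $J_3(\ell^2)=16q(q-2)(q-3)x_1^2\ell^{2q-8}\le0$. Since $2q-6<-1$, the right side of \eqref{eq:main} tends to $-\infty$ by monotone convergence.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
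In every dimension, concavity of $S_q$ fails for some bounded initial density and
\begin{itemize}
\item[(i)] the heat flow, if $q>3$;
\item[(ii)] a symmetric compound Poisson flow, if $0<q<1$;
\item[(iii)] a Poisson flow, if $2<q\le3$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Lemma \ref{lem:test}(i) and Proposition \ref{prop:J}. For (ii) and (iii) it suffices to take $d=1$. Indeed, the noise may act on the first coordinate only, with the other coordinates uniform on $[0,1]^{d-1}$.

(ii) Let $\pi_t$ be the law of the continuous-time simple random walk on $\mathbb Z$, and put $m(t)=\sum_n\pi_t(n)^q$. This is finite because $\pi_t(n)\le t^{|n|}/|n|!$. Since $\pi_2=\pi_1*\pi_1$, strict concavity of $u^q$ gives $m(2)>m(1)$.

Take $N$ independent copies $W^j_t$ of the walk and rationally independent numbers $\xi_1,\dots,\xi_N$. Use the noise $\sum_j\xi_jW_t^j$ and the density $\phi_0=\eta^{-1}\mathbf 1_{[0,\eta]}$. Distinct points of $\mathbb Z^N$ give distinct atoms of the noise, so
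\[
\lim_{\eta\to0}\eta^{q-1}\int\phi_t^q=m(t)^N.
\]
The upper bound here is subadditivity of $u^q$. For the lower bound, keep finitely many atoms; the corresponding intervals are disjoint for small $\eta$. Concavity for all $\eta$ would give $2m(1)^N\ge1+m(2)^N$, which is false for large $N$.

(iii) Let the noise be minus a Poisson process of rate one. On functions that are constant on the intervals $[n,n+1)$, its generator is $Lf(n)=f(n+1)-f(n)$. Since $q>2$ and $L$ is bounded on $\ell^q(\mathbb Z)$, the function $U(t)=\sum_n(e^{tL}f)(n)^q$ is $C^2$ on $[0,\infty)$, and
\begin{equation}\label{eq:lattice}
\frac{U''(0)}q=\sum_n\bigl((q-1)f^{q-2}(Lf)^2+f^{q-1}L^2f\bigr)(n).
\end{equation}
We must make this negative. Take $f(n)=\max(n,0)\beta^n$ with $\beta=e^{-\theta/q}$ and $\theta>0$, and put $\kappa=1-\beta$. Only $n\ge1$ contribute, because $q>2$. For these $n$,
\[
Lf(n)=\beta^n(\beta-\kappa n),\qquad L^2f(n)=\beta^n(\kappa^2n-2\kappa\beta).
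\]
With $M_s=\sum_{n\ge1}n^se^{-\theta n}$, we get
\[
\frac{U''(0)}q=(q-1)\beta^2M_{q-2}-2q\kappa\beta M_{q-1}+q\kappa^2M_q.
\]
For $s>0$, the polylogarithm expansion \cite[(25.12.12)]{DLMF} gives $M_s=\Gamma(s+1)\theta^{-s-1}+\zeta(-s)+O(\theta)$ as $\theta\to0$. Therefore
\[
\frac{U''(0)}q=\Gamma(q)\,\theta^{-q-1}(q\kappa-\beta\theta)^2+(q-1)\zeta(2-q)+o(1),
\qquad q\kappa-\beta\theta\sim\frac{\theta^2}{2q}.
\]
For $2<q<3$ the limit is $(q-1)\zeta(2-q)$, which is negative because $\zeta<0$ on $[-1,0]$. For $q=3$ the limit is $\frac1{18}-\frac16<0$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorems \ref{thm:levy} and \ref{thm:group}]
Necessity in Theorem \ref{thm:levy} is Proposition \ref{prop:sharp}. Sufficiency is the case $G=\Omega=\R^d$ of Theorem \ref{thm:group}. By Lemma \ref{lem:reduce}, it remains to prove that $F(t)=\Psi(f_t)$ is convex, where $f_t=e^{tL}\rho$, $\rho\in\mathcal C_M$, and $\nu$ is central.

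\emph{The range $1\le q\le2$.} By Lemma \ref{lem:sign}(i), the function
\[
\mathcal D(x',x)=\Psi(x')-\Psi(x)-D\Psi(x)[x'-x]=\int_0^1(1-r)\,D^2\Psi\bigl(x+r(x'-x)\bigr)[x'-x,x'-x]\,dr
\]
is jointly convex. Since $\Psi(T_yx)=\Psi(x)$, we have
\[
I(x):=-D\Psi(x)[Lx]=\int\mathcal D(T_yx,x)\,\nu(dy).
\]
Thus $I$ is convex. It is continuous for $\|\cdot\|_1$ on $\mathcal C_M$ by \eqref{eq:D1}. Centrality gives $I(T_gx)=\int\mathcal D(T_{g^{-1}yg}x,x)\,\nu(dy)=I(x)$. As $f_{t+s}$ is an average of the $T_gf_t$, Jensen's inequality gives $I(f_{t+s})\le I(f_t)$. Hence $F'(t)=-I(f_t)$ is nondecreasing.

\emph{The range $2\le q\le3$, with $\nu$ symmetric.} Fix $t$ and write $f=f_t$. Then
\[
F''(t)=A+B,\qquad A=D^2\Psi(f)[Lf,Lf],\qquad B=D\Psi(f)[L^2f].
\]
Let $y,z$ be independent with law $\nu$, and apply Proposition \ref{prop:four} to
\[
x_{00}=f,\qquad x_{10}=T_yf,\qquad x_{01}=T_zf,\qquad x_{11}=T_{zy}f.
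\]
If $x_v=T_gf$, we may apply $T_{g^{-1}}$ to the whole square without changing $A_v$ or $B_v$. The corner $v$ then carries $f$, and the other corners carry its translates by the following elements:
\[
\begin{array}{c|c|c}
v&\text{neighbors}&\text{opposite corner}\\\hline
00&(y,\;z)&zy\\
10&(y^{-1},\;y^{-1}zy)&y^{-1}z\\
01&(z^{-1},\;y)&z^{-1}y\\
11&(y^{-1},\;y^{-1}z^{-1}y)&y^{-1}z^{-1}
\end{array}
\]
Since $\nu$ is central and symmetric, conditioning on $y$ shows that each pair of neighbors has law $\nu\otimes\nu$. Each opposite element has law $\nu*\nu$. Hence $\E A_v=A$ and $\E B_v=B$ for all four corners. Taking expectations in Proposition \ref{prop:four} gives $3B\ge A$. By Lemma \ref{lem:sign}(ii),
\[
F''(t)\ge\tfrac43\,D^2\Psi(f)[Lf,Lf]\ge0.
\]
This proves both theorems.
\end{proof}

\begin{remark}[Sharpness for quantum states]\label{rem:quantum}
A flow on $\mathbb Z^N$ is also a quantum flow: take diagonal states on $\ell^2(\mathbb Z^N)$, and let the $U_g$ be the shifts. The walk $(W^1_t,\dots,W^N_t)$ started at $0$ and the Poisson example above thus give quantum counterexamples for $q<1$ and, without symmetry, for $2<q\le3$. For $q>3$, take $f_\eta$ from Lemma \ref{lem:test}(i) with $d=1$ and $\eta$ small. Let $L$ be the second difference on $\mathbb Z$, and put $f(n)=f_\eta(hn)$. By Taylor's formula and convergence of Riemann sums, $h^{-3}U''(0)$ in \eqref{eq:lattice} tends to $(q-1)\int J_2(f_\eta)<0$ as $h\to0$.
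\end{remark}

\section{The Third-Order Time Derivative along Heat Flow}\label{sec:third}

We add two divergences to $J_3$, complete squares at the single index $q=4/3$, and reach the other indices by superposition. For a smooth function $w$, a number $u>0$ and arbitrary vectors $V,X,Y,Z$, define
\begin{align*}
R_w(u;V,X,Y,Z)={}&4w|V|^2+\Bigl(2w'X+6w'Y+\frac43w''Z\Bigr)\cdot V+w''\bigl(|X|^2+|Y|^2\bigr)\\
&+w'''\Bigl(\frac{13}{21}X+\frac1{14}Y\Bigr)\cdot Z+\frac1{14}w''''|Z|^2,
\end{align*}
where $w$ and its derivatives are evaluated at $u$.

\begin{proposition}[Sum of squares]\label{prop:sos}
If $w(u)=u^{q-2}$ with $4/3\le q\le2$, then $R_w\ge0$.
\end{proposition}

\begin{proof}
First let $w(u)=u^{-2/3}$. Then
\[
R_w(u;V,X,Y,Z)=u^{-2/3}R_w(1;V,X/u,Y/u,Z/u^2),
\]
so we may take $u=1$. There $(w,w',w'',w''',w'''')=(1,-\frac23,\frac{10}9,-\frac{80}{27},\frac{880}{81})$, and
\begin{align*}
R_w={}&4|V|^2+\Bigl(-\frac43X-4Y+\frac{40}{27}Z\Bigr)\cdot V+\frac{10}9\bigl(|X|^2+|Y|^2\bigr)
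-\frac{1040}{567}X\cdot Z-\frac{40}{189}Y\cdot Z+\frac{440}{567}|Z|^2\\
={}&\Bigl|2V-\frac13X-Y+\frac{10}{27}Z\Bigr|^2+\Bigl|X-\frac13Y-\frac{50}{63}Z\Bigr|^2+\frac{320}{35721}|Z|^2.
\end{align*}
It follows that $R_w\ge0$ also for $w(u)=(u+\lambda)^{-2/3}$ with $\lambda>0$. For $4/3<q<2$,
\[
u^{q-2}=c\int_0^\infty(u+\lambda)^{-2/3}\lambda^{q-7/3}\,d\lambda.
\]
This formula may be differentiated in $u$ under the integral, and $R_w$ is linear in $w$. This proves the claim for these $q$. For $q=2$, $R_w=4|V|^2$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{thm:third}]
Let $4/3\le q\le2$, and use the notation of Proposition \ref{prop:J}. Put $\Gamma_2=|\nabla^2\phi|^2+\mathrm{Ric}(\nabla\phi,\nabla\phi)$. Bochner's formula reads $\dv X=\Gamma_2+V\cdot\nabla\phi$. Hence
\begin{align*}
N_1&:=\dv(w''bX)=w''\bigl(b\Gamma_2+Z\cdot V+2|X|^2\bigr)+w'''X\cdot Z,\\
N_2&:=\dv(w'''b^2\nabla\phi)=w'''(4X+Y)\cdot Z+w''''|Z|^2.
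\end{align*}
Both integrate to zero; on $\R^d$ this follows from Lemma \ref{lem:dom}. Comparing coefficients with \eqref{eq:J3} gives
\[
J_3+\frac13N_1+\frac1{14}N_2=R_w(\phi;V,X,Y,Z)+\frac13w''\bigl(b\Gamma_2-|X|^2\bigr).
\]
The first term on the right is nonnegative by Proposition \ref{prop:sos}. So is the second, because $w''\ge0$ and
\[
|X|^2=|\nabla^2\phi\,\nabla\phi|^2\le b|\nabla^2\phi|^2\le b\Gamma_2.
\]
Integration gives \eqref{eq:third}.

For $2<q\le3$, Lemma \ref{lem:test}(ii),(iii) and Proposition \ref{prop:J} show that \eqref{eq:third} fails for $\phi_0=f_\eta$, when $\eta$ and then $t$ are small. For $q>3$, Lemma \ref{lem:test}(i) gives a heat flow with $\frac{d^2}{dt^2}S_q>0$ at some positive time. If \eqref{eq:third} held along this flow, then $S_q(\phi_t)$ would tend to $+\infty$. This contradicts $S_q\le1/(q-1)$.
\end{proof}

\section{Conclusion}\label{sec:end}

The concavity of Tsallis entropy for $1\le q\le3$, proved in \cite{Sun} for Gaussian noise, holds for every symmetric central L\'evy noise, classical or quantum. This is the exact range for that class, and it shrinks to $1\le q\le2$ when symmetry is dropped. Along the heat flow on $\R^d$, the $q$-Fisher information is in addition convex in time for $4/3\le q\le2$, and the upper endpoint is sharp.

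We have not determined the range of concavity for each individual noise, such as a given stable process. Nor have we found the least $q$ for which \eqref{eq:third} holds in all dimensions. The proof of Theorem \ref{thm:third} uses the chain rule, and we do not know whether that theorem extends to all symmetric L\'evy flows or to quantum states.

\end{document}
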